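# Output Windows and the Bussgang Condition for MIMO Wiener Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correlation algorithms for Wiener systems with white Gaussian input require $Ef(v)v^T$ to be nonsingular, where $f$ is the nonlinearity and $v\in\mathbb R^n$ is the internal signal. We ask whether this condition can be restored by using a function of several output samples. For Lebesgue-almost every stable ARMA linear subsystem of autoregressive order $p\ge2$ (or $p\ge1$ if $n=1$), the input is uncorrelated with all functions of the output record if and only if $f$ is even. The exceptional set depends neither on $f$, which may be any Borel function, nor on the i.i.d. observation noise. If moreover $n=1$ or $p\ge3$, and $f$ is neither even nor constant along a direction, then the cross-correlation of the input with some bounded function of finitely many outputs is exactly the impulse response. If there are also at least $n$ inputs, a stochastic approximation algorithm that selects its own window estimates the linear subsystem with strong consistency. No window length works for all such $f$.**

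***Index Terms*—Bussgang theorem, MIMO Wiener system, stochastic approximation, strong consistency.**

## I. Introduction

In a Wiener system, a linear filter produces an unobserved signal $v_k$, which is measured through a static function $f$. For white Gaussian input, Bussgang's theorem [2] says that the input-output cross-correlation is the impulse response multiplied by a constant gain. This underlies the subspace method of [3] and the recursive algorithms of [4] and [5].

For multi-input multi-output (MIMO) systems, Mu and Chen [1] prove strong consistency under their condition H5: the matrix $Ef(v)v^T$ is nonsingular. H5 fails for even functions, but also for many others, such as $x^3-3x$ at unit variance. One may first transform each output sample, as in sliced inverse regression [6], whose failure under symmetry is classical [7]. Damian, Pillaud-Vivien, Lee, and Bruna [8] show that this can fail without any symmetry. The first order at which a function of one output is correlated with a Hermite polynomial of the input, called the generative exponent, can be arbitrarily large. For independent samples this exponent governs computational lower bounds; see [9] for multi-index models.

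The outputs of a Wiener system are dependent, however. In this paper we ask: *can a function of several outputs always restore H5, unless $f$ is even?* Under an explicit condition on the linear subsystem alone, we obtain three results.

1. Evenness is the only reason for the input to be uncorrelated with all functions of the output record (Theorem 1). This covers almost every stable subsystem with $n=1$ or $p\ge2$.
2. If $f$ is not even and depends on every direction, some function of a finite output window satisfies the Bussgang identity with identity gain (Theorem 2). This covers almost every stable subsystem with $n=1$ or $p\ge3$.
3. In the latter case, under rank conditions that hold generically when there are at least $n$ inputs, the window can be found recursively and the convergence rate of [1] is retained (Theorem 3).

To our knowledge, no such characterization was known even for scalar first-order systems. Temporal dependence is known to help in other learning problems, for example when the covariates follow a random walk [10]. Here the input is white, and the dependence is created by the unknown system. Our starting point is the classical expansion of Gaussian moments [11], [12], whose terms we separate by their decay rates, an idea also used in scenery reconstruction [13]. The main work is to show that the relevant terms cannot all cancel.

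The system, the assumptions, and the moment expansion are given in Section II, and the algorithm in Section III. Theorem 1 is proved in Section IV, and Theorems 2 and 3 in Section V. Examples are presented in Section VI, followed by a conclusion and an Appendix.

## II. System: Assumptions and Probabilistic Properties

Consider, in steady state, the system

$$A(z)v_k=B(z)u_k,\qquad y_k=f(v_k)+\varepsilon_k,\qquad k\in\mathbb Z, \tag{1}$$

where $z$ is the backward shift, $A(z)=I+A_1z+\cdots+A_pz^p$, $B(z)=B_1z+\cdots+B_qz^q$, $u_k\in\mathbb R^m$, $v_k\in\mathbb R^n$, and $y_k\in\mathbb R^d$. The output dimension $d$ is arbitrary. Write $H(z)=A^{-1}(z)B(z)=\sum_iH_iz^i$, with $H_i=0$ for $i\le0$.

We call $f$ *even* if $f(-x)=f(x)$ almost everywhere (a.e.). A real vector $w\ne0$ is *idle* if, for every $t$, $f(x+tw)=f(x)$ a.e. Condition H5 excludes both evenness and idle vectors. We use the following assumptions.

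**C1:** $\{u_k\}$ is i.i.d. $\mathcal N(0,I)$, $\{\varepsilon_k\}$ is i.i.d. and independent of $\{u_k\}$, $\det A(z)\neq0$ for $|z|\le1$, and $f$ is Borel measurable.

**C2:** For some $r\ge1$ and all large $k$,

$$R(k)\triangleq Ev_kv_0^T=\sum_{j=1}^r\lambda_j^kc_jg_j^T, \tag{2}$$

where $\lambda_j\in\mathbb C$, $0<|\lambda_j|<1$, $c_j,g_j\in\mathbb C^n$, and:

- (a) $\lambda^\nu\triangleq\prod_j\lambda_j^{\nu_j}\ne1$ for every nonzero $\nu\in\mathbb Z^r$.
- (b) Any $n$ of the $c_j$ are linearly independent, and so are any $n$ of the $g_j$.
- (c) If $n\ge2$, then $r\ge2n$, and $\kappa^T\kappa'\ne0$ whenever $\sum\kappa_jc_j=\sum\kappa'_jg_j=0$ and the supports of $\kappa,\kappa'$ intersect and have $n+1$ elements each.

**C3:** $f$ has no idle vector, and either $n=1$ or $r\ge3n$.

**C4:** $A(z)$ and $B(z)$ are left coprime, and $[A_p,B_q]$ and $B_1$ have full row rank.

The indices $j$ in (2) are called *modes*. By (b), $R(0)$ is nonsingular. Also by (b), any $n+1$ modes carry a linear relation among the $c_j$ that is unique up to scale and has no zero coefficient; the same holds for the $g_j$. Every scalar first-order system with nonzero pole and nonzero gain satisfies C2.

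**Lemma 1:** Fix $n,m,p,q\ge1$ with $n=1$ or $p\ge2$. Lebesgue-almost every stable pair $(A,B)$ satisfies C2 with $r=np$, and also C4 if $m\ge n$.

The proof is given in the Appendix.

Let $\mathcal A$ be the complex linear span of the functions $e^{\mathrm i\theta^Tf(x)}$ with $\theta\in\mathbb Q^d\cap[-1,1]^d$ and $Ee^{\mathrm i\theta^T\varepsilon_0}\ne0$. All small rational $\theta$ qualify. For $\phi\in\mathcal A$, the function $\hat\phi(x)=E\phi(v_0+x)$ is entire and determines $\phi$ a.e. Denote by $\phi_h$ its $h$th derivative at the origin, a symmetric $h$-linear form on $\mathbb C^n$.

For a symmetric form $T$, let $T[x_1\cdots x_j]$ be the form obtained by filling $j$ of its arguments. We write $\phi[x_1\cdots x_h]$ for the number $\phi_h[x_1\cdots x_h]$. For $\alpha\in\mathbb N^r$, where $0\in\mathbb N$, the symbol $c^\alpha$ denotes the list containing $c_j$ exactly $\alpha_j$ times, and similarly for $g^\alpha$. The unit multi-indices are $e_1,\ldots,e_r$.

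The characters with small rational frequencies separate points, and $\mathcal A$ is closed under conjugation. This has two consequences:

- If $f$ is not even, then $\phi_l\ne0$ for some $\phi\in\mathcal A$ and some odd $l$.
- If $f$ has no idle vector, then for each $w\in\mathbb C^n\setminus\{0\}$ there are $\psi\in\mathcal A$ and $h\ge0$ with $\psi_{h+1}[w]\ne0$.

For $\alpha,\beta\in\mathbb N^r$ define

$$\begin{aligned}W_\phi(\alpha,\beta)&\triangleq\partial_a^\alpha\partial_b^\beta\Big\{e^{a^Tb}\hat\phi\Big(\sum_j(a_jc_j+b_jg_j)\Big)\Big\}\Big|_{a=b=0}\\&=\sum_{\mu\le\alpha,\ \mu\le\beta}\mu!\binom\alpha\mu\binom\beta\mu\phi[c^{\alpha-\mu}g^{\beta-\mu}].\end{aligned}\tag{3}$$

Given $w\in\mathbb C^n$, define $W'_\phi$ in the same way with $\partial_w\hat\phi$ in place of $\hat\phi$.

Take $\phi^1,\ldots,\phi^N\in\mathcal A$ and times $t_1<\cdots<t_N$ with gaps $s_i=t_{i+1}-t_i$. Put

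$$F(x_1,\ldots,x_N)=E\prod_{i=1}^N\phi^i(v_{t_i}+x_i).$$

**Lemma 2:** Assume C1 and C2. If all gaps exceed a constant depending only on $N$ and the linear subsystem, then $(v_{t_1},\ldots,v_{t_N})$ has nonsingular covariance, and the rows $Q_i=\partial F/\partial x_i(0)$ exist. There is a trigonometric polynomial $\Phi$ in $y_{t_1},\ldots,y_{t_N}$ such that

$$E\Phi u_\tau^T=E\Big(\sum_iQ_iv_{t_i}\Big)u_\tau^T\qquad\forall\tau\in\mathbb Z. \tag{4}$$

Moreover, with $\alpha_0=\alpha_N=0$,

$$F(0)=\sum_{\alpha_1,\ldots,\alpha_{N-1}\in\mathbb N^r}\ \prod_{i=1}^NW_{\phi^i}(\alpha_{i-1},\alpha_i)\prod_{i=1}^{N-1}\frac{(\lambda^{\alpha_i})^{s_i}}{\alpha_i!}. \tag{5}$$

Replacing the $i$th factor $W$ by $W'$ gives $Q_iw$. These series converge absolutely.

*Proof:* As the gaps grow, the covariance tends to a nonsingular block diagonal matrix. Replacing each $e^{\mathrm i\theta^Tf(v_t)}$ by $e^{\mathrm i\theta^Ty_t}/Ee^{\mathrm i\theta^T\varepsilon_0}$ gives $\Phi$ with $E[\Phi\mid u]=\prod_i\phi^i(v_{t_i})$. Gaussian integration by parts yields (4).

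Regard $\xi_{ij}=\lambda_j^{s_i}$ as independent complex variables. The Gaussian density, and hence $F$, is holomorphic in $(\xi,x)$ near the origin. This gives absolute convergence of the Taylor series in $\xi$, also after differentiation in $x$. By Price's identity $\partial F/\partial\operatorname{Cov}(v_{t_{i'}},v_{t_i})=\nabla_{i'}\nabla_i^TF$ [11], that series is the formal expansion of

$$\exp\Big(\sum_{i<i'}\sum_j\xi_{ij}\cdots\xi_{i'-1,j}(g_j^T\nabla_i)(c_j^T\nabla_{i'})\Big)\prod_i\hat\phi^i(x_i). \tag{6}$$

Each coefficient is a differential operator with constant coefficients. It therefore suffices to compare (5) and (6) for $\hat\phi^i(x)=e^{\eta_i^Tx}$.

For such a function, the linear map $b^\alpha\mapsto\sum_\beta W(\alpha,\beta)b^\beta/\beta!$ translates each variable $b_j$ by $c_j^T\eta_i$ and then multiplies by $\exp(\sum_jb_jg_j^T\eta_i)$. Start from the constant $1$, apply these maps in order with the substitution $b_j\mapsto\xi_{ij}b_j$ at the $i$th gap, and finally set $b=0$. Computing with monomials gives (5), and computing with exponentials gives (6). ∎

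A choice of functions and times to which Lemma 2 applies is called a *product*.

*Remark 1:* Suppose $\sum_ja_j\omega_j^s$ converges absolutely and vanishes for all $s\ge s_0$, where the $\omega_j\ne0$ are distinct and tend to zero. Then all $a_j=0$, since the meromorphic function $\sum_ja_j\omega_j^{s_0}/(1-\omega_jz)$ vanishes identically. Applying this to one gap at a time, we may compare coefficients in series such as (5).

*Remark 2:* Reversing time in $\{v_k\}$ exchanges $c_j$ with $g_j$, preserves C2, and transposes $W_\phi$. Statements about $W_\phi$ and the rows $Q_i$ thus apply to the reversed process as well.

## III. Recursive Identification Algorithm

As in [1], the orders are known, and $v_k$ is determined only up to a nonsingular matrix. Under C4, choose an $m\times n$ matrix $K$ such that $B_1K$ is nonsingular; a random Gaussian matrix works almost surely (a.s.). We fix the coordinates of $v_k$ by $B_1K=I$.

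For $L\ge1$, let the column $\Phi^L_k$ consist of the sines and cosines of $\sum_{t=0}^L\theta_t^Ty_{k-t}$, where the entries of the $\theta_t$ range over the multiples of $1/L!$ in $[-1,1]$. With $U_k^L=[u_{k-1}^T,\ldots,u_{k-L-q-np}^T]^T$, define

$$S_k^L=S_{k-1}^L-\frac1k\big(S_{k-1}^L-\Phi_k^L(U_k^L)^T\big). \tag{7}$$

Each recursion starts from zero, and samples preceding the record are set to zero. Window $L$ is *accepted* at time $k$ if $S_k^L$ has at least $n(L+1)$ singular values exceeding $k^{-1/4}$. Initially only $L=1$ is running. Whenever no running window is accepted, the next value of $L$ is started and the estimates are left unchanged.

Otherwise take the smallest accepted $L$, and split $S_k^L=[S',S_1,\ldots,S_{q+np}]$, where $S'$ has $mL$ columns and each $S_i$ has $m$. Let $\Pi$ project orthogonally onto the complement of the $nL$ leading left singular vectors of $S'$. With $+$ denoting the pseudoinverse, set

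$$H_{i,k}=(\Pi S_1K)^+\Pi S_i,\qquad1\le i\le q+np. \tag{8}$$

The last step is that of [1]. Let $\Gamma_k$ have blocks $H_{q-i+j,k}$, $1\le i\le p$, $1\le j\le np$, with $H_{i,k}=0$ for $i\le0$. With $A_{0,k}=I$, define

$$[A_{1,k},\ldots,A_{p,k}]=-[H_{q+1,k},\ldots,H_{q+np,k}]\Gamma_k^+,\qquad B_{i,k}=\sum_{j=0}^{p}A_{j,k}H_{i-j,k}. \tag{9}$$

The input enters only through the first-order correlations (7). The dictionary $\Phi_k^L$ is chosen for generality, and no computational efficiency is claimed for it.

## IV. Correlation Between the Input and the Output Record

Throughout this section C1 and C2 are assumed. A *path* is a sequence of multi-indices with a function from $\mathcal A$ attached to each step. Its *weight* is the product of the corresponding numbers $W_\phi(\alpha,\beta)$. A multi-index is *reachable* if a path of nonzero weight leads to it from $0$.

For a product, $w\in\mathbb C^n$, and $\zeta\in\mathbb C$, put

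$$D(\zeta,w)=\sum_{i=1}^N\zeta^{t_N-t_i}Q_iw,\qquad 0^0=1.$$

**Lemma 3:** Let $\beta$ be reachable, and let $\psi\in\mathcal A$ satisfy $\psi[wc^\beta]\ne0$. Suppose that $\psi[c^{\beta'}]=0$ for every $\beta'\in\mathbb N^r$ with $\zeta\lambda^{\beta'}=\lambda^\beta$. Then $D(\zeta,w)\ne0$ for some product.

*Proof:* Take a path $0,\alpha_1,\ldots,\alpha_{N-1}=\beta$ of nonzero weight. Use its functions as $\phi^1,\ldots,\phi^{N-1}$, and set $\phi^N=\psi$. Consider the coefficient of $\prod_i(\lambda^{\alpha_i})^{s_i}$ in $D(\zeta,w)$.

By C2(a), the term $Q_Nw$ contributes a nonzero multiple of $\psi[wc^\beta]$. In every other term, the last gap and the last function enter through $(\zeta\lambda^{\beta'})^{s_{N-1}}\psi[c^{\beta'}]$, so these terms contribute nothing. The assertion follows from Remark 1. ∎

**Lemma 4:** Let $T,T'$ be nonzero symmetric forms of order at least $h$, and let $\mathcal I$ be a set of at least $2n-1$ modes. There is $\beta$ supported in $\mathcal I$ with $|\beta|=h$, $T[g^\beta]\ne0$, and $T'[c^\beta]\ne0$.

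*Proof:* For a nonzero form of positive order, the vectors $x$ with $T[x]=0$ form a proper subspace. By C2(b), it contains at most $n-1$ of the $g_j$. Likewise $T'[c_j]=0$ for at most $n-1$ modes. Some $j\in\mathcal I$ thus leaves both forms nonzero. Repeat this $h$ times. ∎

The next lemma is the main step. The odd coefficients of $\hat\phi$ can make individual weights vanish, but they cannot block every path.

**Lemma 5:** Let $\phi\in\mathcal A$ be non-even, and let $l$ be the least odd number with $\phi_l\ne0$.

1. If $n=1$, then $ae_1$ is reachable for every $0\le a\le l$.
2. If $n\ge2$, there is a reachable $\gamma$ with $|\gamma|=l-1$ and $\phi_l[c^\gamma]\ne0$. Consequently, all but at most $n-1$ of the $e_j$ are reachable.

*Proof:* We use $\phi$ at every step and omit it from the notation. By (3) and the choice of $l$,

$$W(\alpha,\beta)=\begin{cases}0,&|\alpha|+|\beta|\text{ odd and less than }l,\\ \phi[c^\alpha g^\beta],&|\alpha|+|\beta|=l.\end{cases}\tag{10}$$

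*Part 1.* Rescale so that $c_1=g_1$, and put $\tau_h=\phi[c_1^h]$. The symmetric array $W(a,b)\triangleq W(ae_1,be_1)$ satisfies

$$W(a,b)=\begin{cases}\tau_l,&a+b=l,\\ \tau_{l+2}+ab\,\tau_l,&a+b=l+2,\\ \tau_{l+4}+ab\,\tau_{l+2}+\tfrac12a(a-1)b(b-1)\tau_l,&a+b=l+4,\end{cases}$$

where $\tau_l\ne0$. Say that $a$ and $b$ are linked if $W(a,b)\ne0$. Arrange $0,\ldots,l+2$ in the chain

$$l+2,\ 0,\ l,\ 2,\ l-2,\ \ldots,\ l-1,\ 1,\ l+1.$$

The sums of neighbors alternate between $l+2$ and $l$. All links of sum $l$ are present. At most one link of sum $l+2$ is missing, because $ab$ and $a+b$ determine $\{a,b\}$.

If no interior link is missing, we are done. Otherwise the missing link $\{a,b\}$ has $2\le a,b\le l$ and $\tau_{l+2}=-ab\,\tau_l$. Substitution gives

$$W(a+2,b)-W(a,b+2)=(b-a)(l+1)\tau_l\ne0,$$

since $a+b$ is odd. Now $a+2$ lies on the same side of the break as $a$, and $b+2$ on the same side as $b$. Hence one of these two pairs reconnects the chain.

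*Part 2.* Let $\sum\kappa_jc_j=\sum\kappa'_jg_j=0$. Differentiating the function in braces in (3) along $\kappa$ in $a$ and along $\kappa'$ in $b$ multiplies it by $\kappa^T\kappa'+(\kappa'^Ta)(\kappa^Tb)$. Thus, for every function in $\mathcal A$,

$$\sum_{i,j}\kappa_i\kappa'_jW(\alpha+e_i,\beta+e_j)=\kappa^T\kappa'\,W(\alpha,\beta)+\sum_{i,j}\kappa'_i\kappa_j\alpha_i\beta_jW(\alpha-e_i,\beta-e_j). \tag{11}$$

We show for $h=0,2,\ldots,l-1$ that there is a reachable $\gamma$ with $|\gamma|=h$ and $T\triangleq\phi_l[c^\gamma]\ne0$. This is clear for $h=0$. Suppose it holds for some $h\le l-3$. Two applications of Lemma 4 give $\alpha,\beta$ with

$$\begin{aligned}|\alpha|&=l-h-1,&T[g^\alpha]&\ne0,&\phi_l[c^\alpha]&\ne0,\\ |\beta|&=h+1,&\phi[c^\alpha g^\beta]&\ne0,&\phi_l[c^\beta]&\ne0.\end{aligned}$$

Each of the sets

$$\mathcal I=\{i:T[g^\alpha g_i]\ne0\},\qquad\mathcal J=\{j:\phi_l[c^\beta c_j]\ne0\}$$

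omits at most $n-1$ modes. Since $r\ge2n$, they have intersecting subsets of size $n+1$. Take relations $\kappa$ and $\kappa'$ supported on these subsets, respectively.

By (10) and C2(c), the right-hand side of (11) equals $\kappa^T\kappa'\,\phi[c^\alpha g^\beta]\ne0$. Hence $W(\alpha+e_i,\beta+e_j)\ne0$ for some $i\in\mathcal I$ and $j\in\mathcal J$. Also $W(\gamma,\alpha+e_i)=T[g^\alpha g_i]\ne0$. Therefore $\beta+e_j$ is reachable and has the required property for $h+2$.

Finally, for $|\gamma|=l-1$, the number $W(\gamma,e_j)=\phi[c^\gamma g_j]$ vanishes for at most $n-1$ modes. ∎

**Theorem 1:** Assume C1 and C2. Then $E[u_i\mid y_k,\ k\in\mathbb Z]=0$ for all $i$ if and only if $f$ is even. If $f$ is not even, some bounded function of finitely many outputs is correlated with the input.

*Proof:* If $f$ is even, then $(u,y)$ and $(-u,y)$ have the same law, so the conditional expectation vanishes.

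Otherwise Lemma 5 gives a reachable $\gamma$ and a vector $w$ with $\phi[wc^\gamma]\ne0$. Lemma 3 with $\zeta=0$ gives a product with $Q_N\ne0$. By nonsingularity of the covariance, $\sum_iQ_iv_{t_i}$ is a nonzero linear functional of the input. Hence (4) is nonzero for some $\tau$. ∎

## V. Consistency of Estimates for the Linear Subsystem

By (4), the cross-correlation of a product with the input is $H(z)$ multiplied by a polynomial row. To recover $H(z)$ itself, we show that these rows have no common zero.

**Lemma 6:** Assume C1–C3, $n\ge2$, and that $f$ is not even. Then every $e_i$ is reachable. Moreover, if $\psi_{h+1}[w]\ne0$ and $\mathcal I$ is a set of $2n-1$ modes, there is a reachable $\beta$ supported in $\mathcal I$ with $|\beta|=h$ and $\psi[wc^\beta]\ne0$.

*Proof:* Suppose first that some $j\notin\mathcal I$ has $e_j$ reachable and $\psi_{h+1}[c_j]\ne0$. Lemma 4 gives $\beta$ supported in $\mathcal I$ with $|\beta|=h$, $\psi[c_jg^\beta]\ne0$, and $\psi[wc^\beta]\ne0$. Since $\beta_j=0$, we have $W_\psi(e_j,\beta)=\psi[c_jg^\beta]$. So $\beta$ is reachable.

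Now fix $i$, take $w=g_i$, and choose $\psi,h$ by C3. By Lemma 5, at most $2n-2$ modes $j$ have $e_j$ unreachable or $\psi_{h+1}[c_j]=0$. Choose any other $j$, and then a set $\mathcal I$ avoiding $i$ and $j$. The resulting $\beta$ satisfies $W_\psi(\beta,e_i)=\psi[c^\beta g_i]\ne0$. Thus every $e_i$ is reachable.

For general $w$ and $\mathcal I$, the complement of $\mathcal I$ has more than $n-1$ modes, so the first paragraph applies. ∎

**Lemma 7:** Assume C1–C3 and that $f$ is not even. For all $\zeta\in\mathbb C$ and $w\in\mathbb C^n\setminus\{0\}$, some product has $D(\zeta,w)\ne0$.

*Proof:* For $\zeta\ne0$, the assertion is equivalent to the assertion at $1/\zeta$ for the reversed process.

*Case 1: $n=1$.* We may assume $|\zeta|\le1$ and that $\lambda_1$ has the largest modulus. Take $\phi$ as in Lemma 5, and subtract a constant so that $\phi_0=0$. Let $h$ be least with $\phi_h\ne0$. Then $1\le h\le l$, so $\beta=(h-1)e_1$ is reachable, and $\phi[wc^\beta]\ne0$. If $\zeta\lambda^{\beta'}=\lambda_1^{h-1}$, comparison of moduli gives $|\beta'|\le h-1$, so $\phi[c^{\beta'}]=0$. Lemma 3 applies.

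*Case 2: $n\ge2$, $\zeta\ne1$.* If $\zeta$ is not of the form $\lambda^\nu$, Lemmas 6 and 3 apply directly. If $\zeta=\lambda^\nu$, we may assume by time reversal that $\nu_j>0$ for some $j$. Choose $\beta$ in Lemma 6 with $\beta_j=0$. The equation $\zeta\lambda^{\beta'}=\lambda^\beta$ would force $\beta'_j<0$, so Lemma 3 again applies.

*Case 3: $n\ge2$, $\zeta=1$.* Suppose $D(1,w)=0$ for all products. For a path $\pi$ of weight $\omega(\pi)$, let $\omega'(\pi)$ be the sum of the expressions obtained by replacing one factor $W$ by $W'$. By Lemma 2 and Remark 1,

$$\omega'(\pi)=0\quad\text{for every path }\pi\text{ from }0\text{ to }0. \tag{12}$$

Lemma 6 and Remark 2 give paths of nonzero weight from $0$ to $e_j$ and from $e_j$ to $0$. Fix one of each. By (12), their ratios $\omega'/\omega$ are $X_j$ and $-X_j$ for some number $X_j$.

*Step 1: $X_j$ does not depend on $j$.* Take $n+1$ modes and their relation $\sum\kappa'_jg_j=0$. Let $\beta$ vanish on these modes and be reachable by a path with ratio $X$. Closing this path through $e_j$, for $j$ among these modes, gives

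$$\psi[wc^\beta g_j]+(X-X_j)\psi[c^\beta g_j]=0\qquad\forall\psi\in\mathcal A.$$

Multiply by $\kappa'_j$ and sum. This gives $\psi[w'c^\beta]=0$, where $w'=\sum\kappa'_jX_jg_j$. At least $2n-1$ modes remain, so C3 and Lemma 6 force $w'=0$. By uniqueness of the relation, $X_j$ is constant on the chosen modes, and hence on all modes.

Now choose $\psi$ with $\partial_w\hat\psi\not\equiv0$, and let $h$ be least with $T\triangleq\psi_{h+1}[w]\ne0$. By (12) for a single step, $h\ge1$. For $|\beta|=h-1$, apply (12) to the closed path through $e_i,\beta,e_j$. Step 1 and the minimality of $h$ give

$$T[c_ig^\beta]\,W_\psi(\beta,e_j)+W_\psi(e_i,\beta)\,T[c^\beta g_j]=0\qquad\forall i,j. \tag{13}$$

*Step 2: if $h\ge2$, then $\psi_{h-2}=0$.* Otherwise Lemma 4 gives $\gamma$ with $|\gamma|=h-2$, $\psi[g^\gamma]\ne0$, and $T[c^\gamma]\ne0$. Choose $n+1$ modes $s$ with $T[c^\gamma c_s]\ne0$, and let $\kappa,\kappa'$ be their relations.

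For $\beta=\gamma+e_s$ we can choose $j$ with $T[c^\beta g_j]\neq0$. Then (13) shows that $W_\psi(e_i,\beta)$ is a linear function of $c_i$. Hence

$$\sum_{i,s}\kappa_i\kappa'_sW_\psi(e_i,\gamma+e_s)=0.$$

By (11), this sum equals $\kappa^T\kappa'\,\psi[g^\gamma]\ne0$, a contradiction.

*Step 3: $\psi_h=0$.* By Step 2, $W_\psi(e_i,\beta)=\psi[c_ig^\beta]$ and $W_\psi(\beta,e_j)=\psi[c^\beta g_j]$. Since the $c_i$ span $\mathbb C^n$, as do the $g_j$, (13) becomes

$$T[xg^\beta]\,\psi[x'c^\beta]+\psi[xg^\beta]\,T[x'c^\beta]=0\qquad\forall x,x'\in\mathbb C^n. \tag{14}$$

Call an $h$-tuple of modes *good* if its multi-index $\gamma$ satisfies $T[g^\gamma]T[c^\gamma]\ne0$. Good tuples exist by Lemma 4. Taking $x=g_j$ and $x'=c_{j'}$ in (14) shows that

$$Y(\gamma)\triangleq\frac{\psi[g^\gamma]}{T[g^\gamma]}=-\frac{\psi[c^\gamma]}{T[c^\gamma]},$$

and that $Y$ agrees on good tuples differing in one position.

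Fix an attained value $Y$, and consider all good tuples with this value. In any position of such a tuple, at least $r-2(n-1)\ge n$ choices of the mode give another such tuple. The corresponding vectors $g_j$ span $\mathbb C^n$.

The form $\psi_h-YT$ vanishes on the $g$-vectors of all these tuples. By induction on $i$, it still vanishes when the first $i$ arguments are arbitrary: vary the $i$th position and use linearity. Hence $\psi_h=YT$. The same argument with the $c_j$ gives $\psi_h=-YT$. Thus $\psi_h=0$.

Finally, Lemma 6 gives a reachable $\beta$ with $|\beta|=h$ and $\psi[wc^\beta]\ne0$, while $\psi[c^\beta]=0$. Lemma 3 with $\zeta=1$ contradicts our supposition. ∎

**Theorem 2:** Assume C1–C3 and that $f$ is not even. There is $L_0$ such that, for all $L\ge L_0$ and $0\le t\le L$, some $\mathbb R^n$-valued trigonometric polynomial $\Phi$ satisfies

$$E\,\Phi(y_k,\ldots,y_{k-L})\,u_{k-i}^T=H_{i-t}\qquad\forall i\in\mathbb Z. \tag{15}$$

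Its components can be taken in the linear span of the entries of $\Phi_k^L$.

*Proof:* The rows $\sum_iQ_iz^{t_N-t_i}$ of all products generate a submodule of $\mathbb C[z]^{1\times n}$. Stack finitely many generators into a polynomial matrix. By Lemma 7, this matrix has full column rank at every point of $\mathbb C$. By the Smith form, it has a polynomial left inverse.

Multiplication by $z$ corresponds to delaying a product. Taking the corresponding linear combination in (4), and then its real part, gives a function of $y_k,\ldots,y_{k-L_1}$ that has the same input correlations as $v_k$. Applying Lemma 7 to the reversed process gives, in the same way, such a function of $y_k,\ldots,y_{k+L_2}$.

Let $L\ge L_1+L_2$. After a delay by $t$, at least one of these two functions fits into the window, which proves (15). They involve finitely many rational frequencies, all multiples of $1/L!$ when $L$ is large. ∎

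For $t=0$, (15) is the identity that [1, Lemma 3] obtains from H5.

**Theorem 3:** Assume C1–C4, $B_1K=I$, and that $f$ is not even. Almost surely, the algorithm (7)–(9) starts only finitely many windows, eventually uses a fixed one, and satisfies

$$\|A_{i,k}-A_i\|+\|B_{j,k}-B_j\|=o(k^{-\delta})$$

for all $1\le i\le p$, $1\le j\le q$, and $\delta\in(0,1/2)$.

*Proof:* Fix $L$ and put $S^L=E\Phi_k^L(U_k^L)^T$. For jointly Gaussian families, the maximal correlation equals the largest linear correlation [14]. For the past and the future of the stable state process of (1), it therefore decays exponentially with their distance. Noises in disjoint windows are independent, so the entries of $\Phi_k^L(U_k^L)^T$ have absolutely summable autocovariances.

A centered stationary sequence with this property has partial sums of order $o(k^{1/2}\log^2k)$ a.s. [15]. Hence, for any finite starting time,

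$$S_k^L-S^L=o(k^{-\delta})\quad\text{a.s.}\qquad\forall\delta<1/2. \tag{16}$$

Gaussian regression of $U_k^L$ on $(v_k,\ldots,v_{k-L})$ gives $S^L=\mathbf Q\mathbf H$, where $\mathbf H$ has blocks $H_{i-t}$, $0\le t\le L$, $1\le i\le L+q+np$. Since $H_1=B_1$ has full row rank, so does $\mathbf H$. Thus $\operatorname{rank}S^L\le n(L+1)$, and Theorem 2 gives equality for large $L$.

Let $L^*\ge1$ be the first value with equality. By (16), every smaller window is eventually rejected. Hence $L^*$ is started, and it is accepted at all sufficiently late times. This proves the assertions about the windows.

For $L=L^*$, the matrix $\mathbf Q$ has full column rank. Write $\mathbf Q=[\mathbf Q',\mathbf Q'']$, where $\mathbf Q''$ has $n$ columns, and apply (8) to $S^L$. The block triangular form of $\mathbf H$ shows that $S'$ and $\mathbf Q'$ have the same range. Therefore $\Pi S_i=\Pi\mathbf Q''H_i$, and $\Pi S_1K=\Pi\mathbf Q''$ has rank $n$. So (8) returns $H_i$.

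If $A(z)$ is stable, $A(z)$ and $B(z)$ are left coprime, and $[A_p,B_q]$ has full row rank, then the matrix $\Gamma$ with blocks $H_{q-i+j}$ has full row rank [1, Lemma 2]. Comparing coefficients in $A(z)H(z)=B(z)$ then shows that (9) returns the true $A_i$ and $B_j$.

The $nL$th singular value of $S'$ is positive and the next one is zero, and both pseudoinverses are taken at matrices of full rank. The map defined by (8) and (9) is therefore smooth near $S^{L^*}$, and (16) gives the rate. ∎

## VI. Examples

*Example 1 (a short window).* Let $n=1$, $R(k)=\lambda^k$ with $0<|\lambda|<1$, $f(x)=x^3-3x$, and $\varepsilon_k=0$. Then H5 fails. By Wick's formula,

$$\sum_iE[y_ky_{k-1}y_{k-2}u_{k-i}^T]z^i=108\lambda^5(1+\lambda z+z^2)H(z).$$

The other three triple products from $y_k,\ldots,y_{k-3}$ give, up to nonzero constants, the factors

$$z+\lambda z^2+z^3,\qquad 1+\lambda^2z^2+\lambda z^3,\qquad\lambda+\lambda^2z+z^3.$$

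The four polynomials are linearly independent unless $4\lambda^2=1$. Apart from that case, a combination of these products has cross-correlation exactly $H(z)$.

*Example 2 (no window suffices for all $f$).* Fix any system satisfying C1 and C2, and any $L\ge0$. We construct a non-even $f$ without idle vectors for which every bounded function of $y_k,\ldots,y_{k-L}$ is uncorrelated with the input. The construction follows Pinkus's proof of the Hobby–Rice theorem [16].

For a unit vector $\xi\in\mathbb R^{M+1}$, divide $(0,\infty)$ into consecutive intervals having masses $\xi_0^2,\ldots,\xi_M^2$ under $e^{-x}dx$. Let $\chi_\xi$ be the odd function equal to $\operatorname{sgn}\xi_j$ on the $j$th interval. Put $f(x)=[\chi_\xi(x_1),\ldots,\chi_\xi(x_n)]^T$.

Conditionally on the input, the mean of any bounded function of the window is a linear combination of square-free monomials in $n(L+1)$ signs. Monomials of even degree are uncorrelated with $V=(v_k,\ldots,v_{k-L})$ by symmetry. The correlations of $V$ with the monomials of odd degree define a continuous odd map of $\xi$ into a space whose dimension does not depend on $M$. For large $M$, the Borsuk–Ulam theorem gives a zero of this map. Gaussian regression on $V$ then shows that all input correlations vanish.

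*Example 3 (C2 cannot simply be omitted).* In each of the following cases $f$ is not even, but $E[u_i\mid y_k,\ k\in\mathbb Z]=0$.

- *No memory.* Take $v_k=u_{k-1}$, and construct $f$ as in Example 2 with $L=0$.
- *A repeated pole.* Take $v_k=\lambda v_{k-1}+u_{k-1}$ in $\mathbb R^2$ and $f(x)=\operatorname{Re}(x_1+\mathrm ix_2)^3$. Rotating all inputs by $2\pi/3$ leaves the output unchanged.
- *Decoupled channels.* Take three independent scalar channels and $f(x)=x_1x_2x_3$. Changing the signs of any two channels leaves the output unchanged.

## VII. Conclusion

For linear subsystems satisfying C2, evenness is the only obstruction to first-order correlation between the input and the output record. Under C3, a finite output window restores the full Bussgang identity for every non-even Borel nonlinearity. Under C4 as well, this yields a strongly consistent recursive estimate of the linear subsystem. For $n\ge2$, we have not determined whether Theorem 1 holds for almost every subsystem with $p=1$, or Theorem 2 for almost every subsystem with $p\le2$.

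## Appendix

*Proof of Lemma 1:* Put $r=np$, $\Delta(z)=\det A(z)=\prod_{j=1}^r(1-\lambda_jz)$, and $N(z)=\operatorname{adj}(A(z))B(z)$. When the $\lambda_j$ are distinct and nonzero, partial fractions give $R(k)=\sum_j\lambda_j^kM_j$ for large $k$, where

$$M_j=\frac{\rho_j}{\Delta(\lambda_j)}N(\lambda_j^{-1})N(\lambda_j)^T,\qquad\rho_j=\prod_{i\ne j}(1-\lambda_i/\lambda_j)^{-1}.$$

Each $M_j$ has rank at most one. If its $(1,1)$ entry is nonzero, take $c_j$ to be its first column, and $g_j^T$ to be its first row divided by that entry. Then C2 follows from the nonvanishing of countably many rational functions of $(A,B,\lambda)$.

Clear denominators and multiply over all orderings of the $\lambda_j$. By symmetry, the results are polynomials in $(A,B)$. The zero set of a nonzero polynomial is null, so it suffices to find one system that meets all the requirements.

Choose algebraically independent $\lambda_1,\ldots,\lambda_r\in(0,1)$. Let $\Delta(z)x_k$ be the first component of $u_{k-1}$, and put

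$$v_k=[x_k,x_{k-p},\ldots,x_{k-(n-1)p}]^T.$$

This is a system (1) with $\det A=\Delta$, and C2(a) holds. Its vectors

$$c_j=\frac{\rho_j}{\Delta(\lambda_j)}(\lambda_j^{-ip})_{i=0}^{n-1},\qquad g_j=(\lambda_j^{ip})_{i=0}^{n-1}$$

satisfy C2(b) by the Vandermonde formula.

For C2(c), let $\mathcal J$ be the intersection of the two supports. Up to scaling,

$$\kappa^T\kappa'=\sum_{j\in\mathcal J}\Delta(\lambda_j)\sigma_j(\lambda),$$

where each $\sigma_j$ is a rational function with rational coefficients that is finite and nonzero at distinct positive arguments. Fix $j_0\in\mathcal J$. Specialize the other variables indexed by $\mathcal J$ to reciprocal pairs, setting one equal to $1$ if their number is odd, and keep all variables otherwise generic and positive. Only the term $j_0$ survives. The rational function is thus not identically zero, and so it is nonzero at algebraically independent arguments.

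Finally, $\deg\Delta=np$ makes $A_p$ nonsingular, and $N(\lambda_j^{-1})\ne0$ for all $j$ gives left coprimeness. If $m\ge n$, almost every $B_1$ has full row rank. This proves C4. ∎

## References

[1] B.-Q. Mu and H.-F. Chen, "Recursive identification of MIMO Wiener systems," *IEEE Trans. Autom. Control*, vol. 58, no. 3, 2013, doi: 10.1109/TAC.2012.2215539.

[2] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT, Tech. Rep. 216, 1952.

[3] D. Westwick and M. Verhaegen, "Identifying MIMO Wiener systems using subspace model identification methods," *Signal Process.*, vol. 52, pp. 235–258, 1996.

[4] X. L. Hu and H. F. Chen, "Identification for Wiener systems with RTF subsystems," *Eur. J. Control*, vol. 12, pp. 581–594, 2006.

[5] W. X. Zhao and H. F. Chen, "Markov chain approach to identifying Wiener systems," *Sci. China Inf. Sci.*, vol. 55, pp. 1201–1217, 2012.

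[6] K.-C. Li, "Sliced inverse regression for dimension reduction," *J. Amer. Statist. Assoc.*, vol. 86, pp. 316–327, 1991.

[7] R. D. Cook and S. Weisberg, "Sliced inverse regression for dimension reduction: Comment," *J. Amer. Statist. Assoc.*, vol. 86, pp. 328–332, 1991.

[8] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," arXiv:2403.05529, 2024.

[9] H. Latourelle-Vigeant and T. Misiakiewicz, "Statistical-computational trade-offs in learning multi-index models via harmonic analysis," arXiv:2602.09959, 2026.

[10] N. H. Bshouty, E. Mossel, R. O'Donnell, and R. A. Servedio, "Learning DNF from random walks," *J. Comput. Syst. Sci.*, vol. 71, pp. 250–265, 2005.

[11] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inf. Theory*, vol. 4, pp. 69–72, 1958.

[12] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

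[13] R. Gross, "Brownian motion can feel the shape of a drum," *Stochastic Process. Appl.*, 2024.

[14] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes," *Theory Probab. Appl.*, vol. 5, pp. 204–208, 1960.

[15] R. J. Serfling, "Convergence properties of $S_n$ under moment restrictions," *Ann. Math. Statist.*, vol. 41, pp. 1235–1248, 1970.

[16] A. Pinkus, "A simple proof of the Hobby–Rice theorem," *Proc. Amer. Math. Soc.*, vol. 60, pp. 82–84, 1976.
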